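# Matching with Choice: When Pods Are the Optimal Patient–Provider Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A health system that reassigns patients can send each of them a fixed menu of at most $k$ providers. Choice uses information that only patients have, but early choices can strand later patients. Raman and Wiberg (2025) posed the problem of designing these menus and showed that it is NP-hard. We study *pods*: disjoint groups of $k$ providers, each offered in full to no more patients than it can serve.

We first consider markets with unit capacities, identical estimated utilities, i.i.d. noise, and providers who are always acceptable. Under uniform noise, if patients do not outnumber providers and the market divides into equal pods, pods are exactly optimal among all fixed menus, for every response order. Under any bounded log-concave noise, with at least as many patients as providers, they obtain a $1-O(1/k)$ share of the best possible gain over direct assignment.

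We then allow arbitrary positive estimates under logit noise of scale $\tau$. In balanced unit-capacity markets, no fixed menus gain more than $\tau\log(k!)/k$ per patient over direct assignment, up to a term that vanishes as voluntary exit becomes rare. We extend this bound to excess demand and, for large $k$, to bounded capacities. Pods attain these bounds, up to their error terms, when demand covers capacity and providers come in groups of $k$ that the platform cannot tell apart.

## 1 Introduction

When a primary care provider leaves, many patients must be rematched at once. In the model of Raman and Wiberg (2025), the health system commits to a short menu for each patient. Patients then respond one at a time and take their favorite provider who still has room. The model raises two questions: how much can choice improve on direct assignment, and which menus achieve the improvement?

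Raman and Wiberg show that direct assignment has the best worst-case regret up to a constant factor, and they give examples in which choice helps and in which it hurts. Their overall guarantee for richer menus assumes that no provider is offered to more patients than it has slots. Both questions therefore remain open once patients compete for providers, even if the platform's estimates for all pairs are the same.

The difficulty is that a menu design is an arbitrary bipartite graph. Overlapping menus let a local shortage be absorbed elsewhere, which suggests a well-connected design such as a chain or an expander. Overlap also lets each choice propagate through the market, so the welfare of a general design has no usable formula.

We prove upper bounds that hold for every design, and show that a disconnected design meets them. This design first computes the direct assignment. It then lets each patient choose among $k$ similar providers that include her assigned one. The main tool compares the market with the market in which one provider is deleted. That comparison reduces the optimization over graphs to a problem about a single provider.

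We make three contributions.

1. **An exact solution.** In homogeneous unit-capacity markets with uniform noise and acceptable providers, equal-sized pods are optimal whenever patients do not outnumber providers. Under excess demand, other menus gain at most $0.28\varepsilon$ per pod, where $\varepsilon$ is the noise level (Theorem 1).
2. **Robustness to the noise.** In the same markets with bounded log-concave noise, if demand covers capacity, pods capture a $1-O(1/k)$ share of the value of choice (Theorem 2).
3. **The value of choice under heterogeneous estimates.** For logit noise, we bound the value of choice in every market with positive estimates: for all $k$ with unit capacities (Theorem 3), and for large $k$ with bounded capacities (Theorem 4). Pods match the bounds up to their error terms when providers are replicated and demand covers capacity (Proposition 1).

## 2 Literature Review

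The results draw on three lines of research.

### 2.1 Menu Design with Limited Capacity

The model, the Offer-One policy and the tradeoff between information and coordination are due to Raman and Wiberg (2025). Ashlagi and Shi (2016) and Shi (2022) optimize allocation without money in continuum markets, where demand for each option is deterministic. Random depletion of small capacities is our central difficulty.

For related finite problems, recent work gives approximation algorithms. Ekbatani et al. (2026) obtain a $(1-1/e)$-approximation for broadcasting ride requests, and Feldman et al. (2026) treat inventory and assortment decisions under substitution. A constant-factor guarantee on total welfare cannot resolve the gain from choice when noise is small, since direct assignment is then nearly optimal.

### 2.2 Sparse Flexibility Design

Jordan and Graves (1995) showed that one long chain of plants and products performs much better than separate clusters. Simchi-Levi and Wei (2012) proved that the chain is optimal among degree-two designs in symmetric systems. Désir et al. (2016) showed that this can fail if only the number of edges is constrained, and Li et al. (2026) study the optimality of random regular graphs. In this literature, demand is uncertain and a planner allocates it. Here preferences are uncertain and patients allocate themselves. Theorem 1 is the corresponding exact design result, and it favors separate clusters.

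### 2.3 Greedy Matching and Extremal Graphs

Deleting one vertex and tracking the resulting discrepancy is a standard device in online matching (Karp et al. 1990, Devanur et al. 2013). Lemma 1 is that device. Unions of complete bipartite graphs are known to be extremal for counting matchings (Bregman 1973, Davies et al. 2017), and Radhakrishnan (1997) gave an entropy proof of Bregman's theorem. We use Bregman's theorem for one logit bound, together with the entropy form of logit welfare (Anderson et al. 1988). We use a theorem of Sumner (1979) for uniqueness. Under bounded noise, welfare is not an entropy, and we need a different argument.

## 3 Patient–Provider Matching Model

### 3.1 Model Primitives

**Patients and providers.** There are $N$ patients and $M$ providers. Provider $j$ has capacity $c_j\ge1$, and $C=\sum_jc_j$. Patient $i$ values provider $j$ at $\Delta_{ij}$ relative to her exit option. The platform knows the distribution of these values, with means $\hat\Delta_{ij}$.

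**Menus and response.** A design $\mathbf X$ gives each patient a set $S_i$ of at most $k$ providers. Patients respond in an order drawn from any distribution independent of their utilities. Each takes her best option among exit and the providers in $S_i$ with remaining capacity. We write $A_i$ for the number of these providers, and $F=\#\{i:A_i=0\}$.

**Objective.** The expected total utility is $V(\mathbf X)$, and $V^*=\max_{\mathbf X}V(\mathbf X)$. *Offer-One* computes a capacity-feasible assignment maximizing the sum of the $\hat\Delta_{ij}$, and offers each assigned patient only her provider. We denote that maximum by $\mathrm{LP}$. The *value of choice* is $V^*-V(\mathbf X^{\rm One})$.

Logarithms are natural, and $H_n=\sum_{a\le n}1/a$.

### 3.2 Two Preference Models

**Homogeneous markets.** All capacities are one, and $\Delta_{ij}=b+\delta_{ij}$. The $\delta_{ij}$ are i.i.d. with mean zero and a density supported in $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le b$. Every provider is thus acceptable, and Offer-One earns $b\min(N,M)$. If $m_a$ is the expected maximum of $a$ noise draws, then
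$$V(\mathbf X)=\sum_i\mathbb E\big[(b+m_{A_i})\mathbf 1\{A_i\ge1\}\big].\tag{1}$$

**Logit markets.** The estimates are arbitrary subject to $\hat\Delta_{ij}\ge b>0$ for all pairs. Every option, including exit, receives an independent mean-zero Gumbel utility shock of scale $\tau$. This is the standard multinomial logit model, and it replaces the bounded noise of Raman and Wiberg. Put
$$\rho=e^{-b/\tau},\qquad \xi=\rho\big(2+\log(1+1/\rho)\big).$$
The odds of exiting while a provider is available are at most $\rho$. Both $\rho$ and $\xi$ decay exponentially in $b/\tau$. Offer-One earns between $\mathrm{LP}$ and $\mathrm{LP}+\tau\rho C$.

### 3.3 The Offer-Pod Policy

Whenever we use pods, we assume that $k$ divides $M$.

> **Algorithm 1 (Offer-Pod).**
> *Input:* estimates, capacities, and a partition of the providers into groups of $k$.
> 1. Compute the Offer-One assignment.
> 2. Offer each assigned patient the whole group containing her provider.
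> 3. Make no offer to unassigned patients.

A group together with its patients is a *pod*, and the resulting design is $\mathbf X^{\rm Pod}$. No invited patient ever finds her menu exhausted. In a homogeneous market we spread the patients evenly. A pod with $n\le k$ patients then earns $\sum_{a=k-n+1}^k(b+m_a)$ in every response order.

## 4 Optimal Menus in Homogeneous Markets

We first solve the design problem for uniform noise, the default in the experiments of Raman and Wiberg. We then treat log-concave noise and show where exact optimality ends.

### 4.1 Uniform Noise

**Theorem 1 (Optimality of Pods).** *Consider a homogeneous market with noise uniform on $[-\varepsilon,\varepsilon]$, with $k\mid M$ and any distribution of response orders.*

*(i) If $N=nM/k$ for an integer $1\le n\le k$, every design satisfies*
$$V(\mathbf X)\le V(\mathbf X^{\rm Pod})-(b-\varepsilon)\,\mathbb E[F].$$
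*In particular, when $N=M$,*
$$V^*=Nb+N\varepsilon\Big(1-\frac{2(H_{k+1}-1)}{k}\Big).$$

*(ii) If $N=M$, $b>\varepsilon$, and every order has positive probability, the only optimal designs are disjoint pods of $k$ patients and $k$ providers.*

*(iii) If $N>M$, then $V^*\le V(\mathbf X^{\rm Pod})+0.28\,\varepsilon M/k$.*

The proof (Appendix B) credits each match to its provider and charges the provider a fee for each menu on which it appears. In the market without that provider, its expected credit depends only on how many alternatives its successive patients see. We choose the fees so that the sequence produced by a pod, $k,k-1,k-2,\dots$, is the most profitable one.

**Example 1 (A Chain Can Be Worse than No Choice).** Let $k=2$, let $N=M\ge4$ be even, and let the order be uniformly random. Offer patient $i$ the providers $i$ and $i+1$, cyclically. With probability $1/12$, both her neighbors respond before her and each prefers the provider shared with her. Hence $\mathbb E[F]\ge N/12$. Pods earn $b+\varepsilon/6$ per patient. By Theorem 1, the chain earns at most $b+\varepsilon/6-(b-\varepsilon)/12$, which is below Offer-One when $b>3\varepsilon$.

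### 4.2 Log-Concave Noise

**Theorem 2 (Near-Optimality under Log-Concave Noise).** *Consider a homogeneous market whose noise density is log-concave, with $N\ge M$ and $k\mid M$. For any distribution of response orders,*
$$V^*\le V(\mathbf X^{\rm Pod})+6\,m_{k+1}M/k.$$
*Consequently, pods capture at least a $(k-1)/(k+11)$ share of the value of choice.*

This covers truncated normal noise, for example. The proof (Appendix B) takes the fees to be expected gaps between the two best draws.

### 4.3 Limits of Exact Optimality

The error terms in Theorem 1(iii) and Theorem 2 are small, but exact optimality does not hold for all demand levels or all noise distributions.

**Example 2 (Excess Demand).** Take uniform noise, $k=2$, $M=4$ and $N=7$. In response order, offer
$$\{1,2\},\ \{3,4\},\ \{2,3\},\ \{1\},\ \{2\},\ \{3\},\ \{4\}.$$
Every provider fills, and the third patient sees two options with probability $1/4$. This design beats pods by $\varepsilon/12$.

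**Example 3 (Two-Point Noise).** Let the noise be $\pm\varepsilon$, with ties broken at random. Take $N=M=2k$ and $a=\lceil\sqrt k\rceil$. Offer the $t$-th respondent the window $\{t+a-k,\dots,t+a-1\}\cap[M]$. Until some provider leaves the window unfilled, she sees $\min(a,N-t+1)$ options. Such a departure has probability at most $2k(1-1/a)^{k-a}=o(1/k)$. A patient with $A\ge1$ options falls short of $b+\varepsilon$ by $2\varepsilon\,2^{-A}$ on average. The total shortfall therefore tends to $2\varepsilon$ as $k$ grows, against $4\varepsilon$ for pods.

## 5 The Value of Choice in Heterogeneous Markets

With heterogeneous estimates, a designer can also steer demand by mixing more and less attractive providers. We show that under logit noise this gives essentially no additional gain over Offer-One. All results in this section hold for any distribution of response orders.

### 5.1 Unit Capacities

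**Theorem 3 (Value of Choice with Unit Capacities).** *Consider a logit market with unit capacities.*

*(i) If $N=M$, then*
$$V^*\le\mathrm{LP}+\tau M\Big(\frac{\log k!}{k}+2\sqrt\rho\Big).$$

*(ii) For every $N$,*
$$V^*\le\mathrm{LP}+\tau M\Big(\frac{\log k!}{k}+\frac3k+\xi\Big).$$

For a fixed order, welfare is the expected estimated value of the final matching plus $\tau$ times its entropy. Part (i) bounds this by counting matchings, and part (ii) by deleting one provider at a time (Appendix C).

### 5.2 General Capacities

Define
$$Q_c(x)=\Pr(\mathrm{Poisson}(x)<c),\qquad R_c=-\int_0^\infty Q_c(x)\log Q_c(x)\,dx.$$
For example, $R_1=1$ and $R_2\approx1.40$.

**Theorem 4 (Value of Choice with Bounded Capacities).** *Fix $c$. Every logit market with capacities at most $c$ satisfies*
$$V^*\le\mathrm{LP}+\tau\sum_j\big(c_j\log k-R_{c_j}\big)+\tau C\big(\xi+o(1)\big),$$
*where the $o(1)$ term depends only on $k$ and $c$ and vanishes as $k\to\infty$.*

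The proof (Appendix C) shows that fixed menus cannot profitably adjust the demand for a provider to the number of slots it has already filled. Its bookings are therefore nearly Poisson.

### 5.3 Pods Attain the Bounds

Call a market *replicated* if its providers split into groups of $k$ that share a capacity and a column of estimates. A group might be a clinic whose physicians the platform cannot distinguish. Patients may differ arbitrarily, and so may different groups.

**Proposition 1 (Performance of Offer-Pod).** *Consider a logit market with $N\ge C$.*

*(i) If capacities are one and each patient's estimates vary by at most $\zeta$ within each group, then*
$$V(\mathbf X^{\rm Pod})\ge\mathrm{LP}+\tau M\,\frac{\log k!}{k}-\zeta M.$$

*(ii) If the market is replicated, then*
$$V(\mathbf X^{\rm Pod})\ge\mathrm{LP}+\tau\sum_j\big(c_j\log k-R_{c_j}\big).$$

The proof is in Appendix C. For replicated logit markets, the upper and lower bounds combine as follows.

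| Market | Upper bound on $\big(V^*-V(\mathbf X^{\rm Pod})\big)/(\tau C)$ |
|---|---|
| Unit capacities, $N=C$ | $2\sqrt\rho$ |
| Unit capacities, $N\ge C$ | $3/k+\xi$ |
| Bounded capacities, $N\ge C$ | $\xi+o(1)$ as $k\to\infty$ |

## 6 Discussion

**Insight #1: Among similar providers, assign first and offer choice second.** In the markets covered above, one assignment problem does all or nearly all of the useful coordination. Pods also guarantee every invited patient an available provider.

**Insight #2: Moderate pods capture much of the gain.** In a balanced homogeneous market with uniform noise, no policy gains more than $\varepsilon$ per patient over Offer-One. Optimal menus of sizes $2$, $5$, $10$ and $25$ gain about $17\%$, $42\%$, $60\%$ and $77\%$ of that amount.

**Insight #3: Commitment has a measurable cost.** In the same market, an online platform can show $k$ open providers to all but the last $k-1$ patients. Each such patient falls short of $b+\varepsilon$ by $2\varepsilon/(k+1)$. The best fixed menus fall short by $2\varepsilon(H_{k+1}-1)/k$, which is about $\log k$ times more. Under logit noise with rare exit, the corresponding gains are $\tau\log k$ and about $\tau\log(k/e)$. For large $k$, fixed menus must then be about $e$ times as long to do as well.

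**Limitations.** Exact optimality is proved only under the hypotheses of Theorem 1(i). Heterogeneous estimates are treated only under logit noise, and those bounds need not be attainable without similar providers. The error in Theorem 4 decays slowly. The results do not determine the optimum when patients often decline every available provider.

## 7 Conclusion

Although menu design is NP-hard in general, the homogeneous market with uniform noise has an exact solution when it divides into equal pods and has no excess demand. The same design is nearly optimal under log-concave noise and in replicated logit markets with rare exit, under the conditions stated above. It remains open whether pods are exactly optimal under a uniformly random order for every noise distribution, or with excess demand.

## References

- Anderson, S., de Palma, A., Thisse, J.-F. (1988). A representative consumer theory of the logit model. *International Economic Review* 29(3).
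- Ashlagi, I., Shi, P. (2016). Optimal allocation without money: An engineering approach. *Management Science* 62(4).
- Bregman, L. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady* 14.
- Davies, E., Jenssen, M., Perkins, W., Roberts, B. (2017). Independent sets, matchings, and occupancy fractions. *Journal of the London Mathematical Society* 96(1).
- Désir, A., Goyal, V., Wei, Y., Zhang, J. (2016). Sparse process flexibility designs: Is the long chain really optimal? *Operations Research* 64(2).
- Devanur, N., Jain, K., Kleinberg, R. (2013). Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*.
- Ekbatani, F., Niazadeh, R., et al. (2026). Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533.
- Feldman, J., Zhang, H., Huang, Y. (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.
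- Jordan, W., Graves, S. (1995). Principles on the benefits of manufacturing process flexibility. *Management Science* 41(4).
- Karp, R., Vazirani, U., Vazirani, V. (1990). An optimal algorithm for on-line bipartite matching. *STOC*.
- Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10(4).
- Li, W., Niu, X., Wei, Y., Xu, J. (2026). Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.
- Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A* 77(1).
- Raman, N., Wiberg, H. (2025). Matching with choice: Menu design for patient–provider assignment. arXiv:2502.10353.
- Shi, P. (2022). Optimal priority-based allocation mechanisms. *Management Science* 68(1).
- Simchi-Levi, D., Wei, Y. (2012). Understanding the performance of the long chain and sparse designs in process flexibility. *Operations Research* 60(5).
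- Sumner, D. (1979). Randomly matchable graphs. *Journal of Graph Theory* 3(2).

## Appendix A: Deleting a Provider

The order is independent of utilities, so it suffices to prove each bound for a fixed order. Label the patients $t=1,\dots,N$ in that order.

Let $B_t$ be the set of providers with remaining capacity before step $t$, and put $T_t=S_t\cap B_t$. Let $p_{tj}$ be the probability that $t$ takes $j$, given the earlier choices. It is zero for $j\notin T_t$.

For each $j$, run the same patients, with the same utilities, in the market without $j$. Let $B_t^j$ be the available set there, and let $\mathcal F_j$ be generated by all $N$ choices made there.

**Lemma 1 (Bounded Discrepancy).** *For all $t$ and $j$, $B_t^j\subseteq B_t$ and $|B_t\setminus B_t^j|\le c_j$.*

*Proof.* We show by induction that the difference between the two vectors of remaining capacity is nonnegative and sums to at most $c_j$. If the patient's real choice is exit or lies in $B_t^j$, she makes the same choice in both markets. Otherwise she takes a provider at which the difference is positive. That coordinate falls by one, and at most one other rises by one. ∎

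**Lemma 2 (Conditional Choice Probabilities).** *In both preference models, patient $t$ takes $j$ with probability $p_{tj}$, conditional on $\mathcal F_j$ and on the real choices before $t$.*

*Proof.* The conditioning event is an intersection of events that each involve one patient's utilities. For patient $t$, it specifies only her favorite among $S_t\cap B_t^j$ and exit. By Lemma 1 these options are all available in the real market. Whether she takes $j$ therefore depends on them only through their maximum utility. That maximum is independent of which option attains it. This holds by symmetry in homogeneous markets, and it is a standard property of Gumbel variables with a common scale. ∎

## Appendix B: Homogeneous Market Proofs

### B.1 Reduction to One Provider

Fix rewards $h(1),\dots,h(k)$ with $h(0)=0$, fees $w(1)\ge\dots\ge w(k)\ge0$, and a number $\nu\ge0$. Put $g=h+w$. For a finite, possibly empty sequence $\mathbf a=(a_1,\dots,a_d)$ in $[k]$, let $x_0=x$ and $x_s=x_{s-1}(1-1/a_s)$. Define
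$$J(x;\mathbf a)=\sum_{s=1}^d\Big(\frac{x_{s-1}\,g(a_s)}{a_s}-w(a_s)\Big)+\nu x_d.$$

**Lemma 3 (Single-Provider Bound).** *If $J(k;\mathbf a)\le K$ for every $\mathbf a$, then every design satisfies*
$$\sum_t\mathbb E\,h(A_t)\le\frac{MK}{k}-\nu\,(M-N+\mathbb EF)+w(1)\min\Big\{\mathbb EF,\frac Mk\Big\}.$$

*Proof.* For $j\in S_t$, put $a_{tj}=1+|S_t\cap B_t^j|\in[k]$. By Lemma 1:

- $a_{tj}\ge A_t$ always;
- $a_{tj}=A_t$ if $j\in B_t$;
- $a_{tj}=1$ if $A_t=0$.

Let $\mathbf a^j$ list the numbers $a_{tj}$ in time order, stopping after the first $1$ if there is one. This sequence is $\mathcal F_j$-measurable.

Start from $x_0=k$. By Lemma 2, given $\mathcal F_j$, the $s$-th listed patient takes $j$ with probability $x_{s-1}/(ka_s)$, and she then has $A_t=a_s$. Provider $j$ stays unfilled with probability $x_d/k$. Exactly $M-N+F$ providers stay unfilled. Hence
$$\sum_j\mathbb E\,J(k;\mathbf a^j)=k\,\mathbb E\sum_{t:A_t\ge1}g(A_t)+k\nu(M-N+\mathbb EF)-\mathbb E\sum_{\text{listed }(t,j)}w(a_{tj}).$$

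A patient with $A_t\ge1$ contributes at most $kw(A_t)$ to the last sum, because $w$ is nonincreasing and nonnegative. Each listed pair with $A_t=0$ contributes $w(1)$. There are at most $kF$ such pairs, and at most one per provider. The left side is at most $MK$, and rearranging proves the claim. ∎

We bound $J$ by telescoping a function $\Phi$ that satisfies
$$\frac{x\,g(a)}{a}-w(a)\le\Phi(x)-\Phi\big(x(1-1/a)\big).\tag{2}$$

### B.2 Proof of Theorem 1

Let $h(a)=a/(a+1)$. For uniform noise, (1) becomes
$$V(\mathbf X)=(b-\varepsilon)(N-\mathbb EF)+2\varepsilon\sum_t\mathbb E\,h(A_t).\tag{3}$$

**Step 1: A smooth version of the pod value.** For $x\ge0$, define
$$W(x)=x-\sum_{l\ge2}\Big(\frac1l-\frac1{l+x}\Big),\qquad\Omega(x)=xW'(x)-W(x).$$
At integers,
$$W(a)=\sum_{s\le a}h(s),\qquad W'(a)=1-\frac{\pi^2}6+\sum_{l=1}^{a+1}\frac1{l^2}.$$
Also $W''(x)=2\sum_{l\ge2}(l+x)^{-3}>0$. Writing $2(l+x)^{-3}=\int_0^\infty s^2e^{-s(l+x)}ds$ gives
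$$x^2W''(x)=\int_0^\infty ye^{-y}\chi(y/x)\,dy,\qquad\chi(s)=\frac{se^{-s}}{e^s-1}.$$
Since $\chi$ is decreasing, $x^2W''(x)$ is increasing.

Put $w_0(a)=\Omega(a)-\Omega(a-1)$. Direct calculation gives
$$w_0(a)=W'(a)-\frac{a^2+1}{(a+1)^2},\qquad w_0(a+1)-w_0(a)=\frac{3-a^2}{(a+1)^2(a+2)^2}.$$
So $w_0$ decreases to $0$ on $a\ge2$. The increments of $h+w_0$ are $(3a+5)/((a+1)^2(a+2)^2)$, so $h+w_0$ is increasing. To five decimals,
$$w_0(1),\dots,w_0(4)=0.10507,\ \ 0.16062,\ \ 0.15368,\ \ 0.13868.$$

We use the following *tangent argument*. Let $a\ge2$. Suppose $\Phi$ is $C^1$ and piecewise $C^2$ on $(0,\infty)$, that $x^2\Phi''$ is nondecreasing, and that $\Phi=W$ on $[a-1,\infty)$. Then the right side of (2) has a nonnegative second derivative in $x$. At $x=a$ it has value $h(a)$ and slope $(h(a)+w_0(a))/a$. It lies above its tangent there, so (2) holds for all $x>0$ with $w(a)=w_0(a)$.

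Because $w_0(1)<w_0(2)$, the first few fees must be modified before Lemma 3 applies.

**Step 2: The case $N\ge M$.** Let $\bar w=\Omega(3)/3=0.139788\ldots$. Set $\nu=w(1)=w(2)=w(3)=\bar w$, and $w(a)=w_0(a)$ for $a\ge4$. These fees are nonincreasing. We claim that
$$J(k;\mathbf a)\le W(k)\quad\text{for every }\mathbf a.\tag{4}$$

At level $x$, the adjacent entries $(a,a')$ earn $x(g(a)-g(a'))/(aa')$ more than $(a',a)$, and both orders end at the same level. The function $g$ is increasing, since $g(3)<0.89<0.93<g(4)$. We may therefore assume that all entries in $\{1,2,3\}$ come last.

A tail of $q$ such entries, started at level $x$, earns at most
$$L_q(x)=x(v_q+\bar w)-q\bar w,$$
including the terminal term. Here $v_0=0$ and $v_q=\max_{a\le3}\{h(a)/a+(1-1/a)v_{q-1}\}$. We have $v_1=1/2$, and $a=3$ is a maximizer once $v_{q-1}\ge1/2$. So
$$v_q=\tfrac34-\tfrac14\big(\tfrac23\big)^{q-1}\qquad(q\ge1).$$
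In particular, $qv_q=W(q)$ for $q\le3$, and $L_3$ is the tangent to $W$ at $3$.

If $k\le2$, the whole sequence is a tail. The difference $L_{q+1}(k)-L_q(k)=k(v_{q+1}-v_q)-\bar w$ is positive exactly when $q<k$. Hence $J(k;\mathbf a)\le L_k(k)=W(k)$.

If $k\ge3$, put $\lambda=5/12$ and
$$\Phi(x)=\begin{cases}L_3(x)+\lambda\big(\frac x3-1-\log\frac x3\big),&0<x\le3,\\ W(x),&x\ge3.\end{cases}$$
This function is $C^1$ and convex. On $(0,3)$ we have $x^2\Phi''=\lambda$, while
$$9W''(3)=18\sum_{l\ge5}l^{-3}\ge18\Big(\frac1{50}+\frac1{250}\Big)>\lambda.$$
The tangent argument gives (2) for all $a\ge4$. By telescoping, (4) follows once we show that $L_q\le\Phi$ for every $q$.

- *The case $q=3$* holds by convexity.

- *The case $q\le2$.* Let $d=3(v_3-v_q)$ and $z=x/3$. For $x\le3$,
$$\Phi(x)-L_q(x)=dz+\lambda(z-1-\log z)-(3-q)\bar w\ \ge\ \lambda\log(1+d/\lambda)-(3-q)\bar w.$$
For $q=2,1,0$, the number $1+d/\lambda$ is $1.4$, $2$ and $5.6$. The first term on the right then exceeds $0.14$, $0.28$ and $0.42$ respectively, so the difference is positive. For $x\ge3$ we have $L_q\le L_3\le\Phi$, because $L_q(3)\le L_3(3)$ and $L_q$ has the smaller slope.

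- *The case $q\ge4$.* Convexity gives $\Phi(x)\ge xW'(q)-\Omega(q)$. We have $\Omega(q)\le q\bar w$, because $w_0(a)<\bar w$ for $a\ge4$. It remains to check $v_q+\bar w\le W'(q)$, which the table confirms.

| $q$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| $v_q+\bar w$ | 0.8157 | 0.8404 | 0.8569 | 0.8678 | $<0.890$ |
| $W'(q)$ | 0.8187 | 0.8465 | 0.8669 | 0.8825 | $>0.894$ |

This proves (4). If $N=M$, Lemma 3 gives $\sum_t\mathbb Eh(A_t)\le MW(k)/k$. With (3), this is part (i) for $n=k$. The formula for $V^*$ follows from $W(k)=k+1-H_{k+1}$.

If $N>M$, Lemma 3 gives $\sum_t\mathbb Eh(A_t)\le M(W(k)+\bar w)/k$. Part (iii) follows, because $N-F\le M$ and $2\bar w<0.28$.

**Step 3: The case $N<M$.** Let $r=k-n\ge1$ and $\nu=W'(r)$. Set $w(1)=w_0(2)$, and $w(a)=w_0(a)$ for $a\ge2$. Define
$$\Phi_r(x)=\int_0^x\max\{W'(y),W'(r)\}\,dy.$$
Then $\Phi_r(x)\ge\nu x$, and $\Phi_r=W+\Omega(r)$ on $[r,\infty)$.

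For $a\ge2$, (2) holds for $W$ by the tangent argument. It then holds for $\Phi_r$, because $\Phi_r-W$ is nondecreasing. For $a=1$, the tangent to the convex function $\Phi_1$ at $2$ gives
$$\Phi_r(x)\ge\Phi_1(x)\ge xW'(2)-w_0(2)\ge xg(1)-w(1),$$
since $W'(2)>0.71$ and $g(1)<0.67$. At $x=0$, (2) is trivial. Therefore
$$J(k;\mathbf a)\le\Phi_r(k)=W(k)-W(r)+r\nu.$$
Now $M-N=Mr/k$ and $\nu\ge W'(1)>0.6>w(1)$. Lemma 3 gives
$$\sum_t\mathbb Eh(A_t)\le\frac Mk\big(W(k)-W(r)\big),$$
which pods attain. With (3), this completes part (i).

**Step 4: Uniqueness.** Under the hypotheses of (ii), part (i) forces $\mathbb EF=0$ in any optimal design. Every maximal matching of the menu graph occurs with positive probability: let its matched patients respond first and prefer their partners. So every maximal matching is perfect.

Sumner (1979) proved that the connected graphs with this property are exactly $K_{2s}$ and $K_{s,s}$. Each component is therefore some $K_{s,s}$ with $s\le k$. It earns $b+\frac1s\sum_{a\le s}m_a$ per patient, which is strictly increasing in $s$. Hence every component has $s=k$. ∎

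### B.3 Proof of Theorem 2

Let $\Psi$ and $\psi$ be the distribution function and density of the noise. The function $I=\psi\circ\Psi^{-1}$ is positive on $(0,1)$. It is concave, because its derivative is $(\log\psi)'\circ\Psi^{-1}$ almost everywhere. Hence $(1-u)/I(u)$ is nonincreasing and $u/I(u)$ is nondecreasing. Define
$$s_a=(a+1)(m_{a+1}-m_a)=(a+1)\int_0^1\frac{u^a(1-u)}{I(u)}\,du.$$
Then $s_a$ is the mean of $(1-u)/I(u)$ under $\mathrm{Beta}(a+1,1)$, and $as_a$ is the mean of $u/I(u)$ under $\mathrm{Beta}(a,2)$. Both distributions increase stochastically with $a$. So $s_a$ is nonincreasing and $as_a$ is nondecreasing.

Put $h(a)=b+m_a$ for $a\ge1$, $w(a)=s_{a+1}$ and $\nu=0$. Let $\varphi$ interpolate $h$ on $[1,\infty)$, linearly in $1/z$ between consecutive integers. It is positive and increasing in $z$. It is convex in $1/z$, because its slopes in that variable are $-as_a$. Extend its piece on $[a+1,a+2]$, and use $h(a+1)\ge h(a)+w(a)/(a+1)$. For all $z\ge1$ this gives
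$$\varphi(z)\ge h(a)+w(a)\Big(1+\frac1{a+1}-\frac{a+1}z\Big).$$

Take $x>0$ and $z=x(1-1/a)+4$. By Cauchy–Schwarz,
$$z\Big(\frac ax+\frac1{a+1}\Big)\ge\Big(\sqrt{a-1}+\frac2{\sqrt{a+1}}\Big)^2\ge a+1.$$
Thus $\varphi(z)\ge h(a)+w(a)(1-a/x)$. For $\Phi(x)=\int_0^x\varphi(y+4)\,dy$, the right side of (2) is at least $(x/a)\varphi(z)$, so (2) holds. It is trivial at $x=0$.

Since $\Phi\ge0$, and since $m_a$ is concave in $a$ with $m_1=0$,
$$J(k;\mathbf a)\le\Phi(k)\le\sum_{a=1}^kh(a+4)\le\sum_{a=1}^kh(a)+4m_{k+1}.$$
Also $w(1)\le s_1=2m_2\le2m_{k+1}$. Lemma 3 now gives the first claim.

Concavity also gives $m_a\ge(a-1)m_{k+1}/k$ for $a\le k$. Each pod therefore gains at least $(k-1)m_{k+1}/2$ over Offer-One, which yields the stated share. ∎

## Appendix C: Logit Market Proofs

Put $\omega_{tj}=e^{\hat\Delta_{tj}/\tau}\ge1/\rho$, and let $\omega_t(T)=\sum_{j\in T}\omega_{tj}$. Then $p_{tj}=\omega_{tj}/(1+\omega_t(T_t))$ for $j\in T_t$. Write $p_{t0}$ for the exit probability. Given the past, patient $t$ has expected utility
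$$\tau\log(1+\omega_t(T_t))=\sum_{j\ge1}p_{tj}\hat\Delta_{tj}+\tau\sum_{j\ge0}p_{tj}\log\frac1{p_{tj}}.\tag{5}$$

Call $t$ *active* if $T_t\ne\emptyset$. An active patient has $p_{t0}/(1-p_{t0})\le\rho$, so
$$\mathbb E\,\#\text{active}\le(1+\rho)\,\mathbb E\,\#\text{matches}\le(1+\rho)C.\tag{6}$$
Since $y\log(1+1/y)$ is increasing, we also have $p_{t0}\log(1/p_{t0})\le(1-p_{t0})\rho\log(1+1/\rho)$. The final assignment has estimated value at most $\mathrm{LP}$. Summing (5) therefore gives
$$V(\mathbf X)\le\mathrm{LP}+\tau\mathcal H+\tau C\rho\log(1+1/\rho),\qquad\mathcal H=\mathbb E\sum_t\sum_{j\ge1}p_{tj}\log\frac1{p_{tj}}.\tag{7}$$

### C.1 Proof of Theorem 3

**Part (i).** Let $\pi$ be the final matching and $\hat\Delta(\pi)$ its estimated value. By (5), the chain rule for entropy, and Gibbs' inequality,
$$V(\mathbf X)=\mathbb E\hat\Delta(\pi)+\tau\,\mathrm{Ent}(\pi)\le\tau\log\sum_\mu e^{\hat\Delta(\mu)/\tau},$$
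where $\mu$ ranges over all matchings of the menu graph. A matching that misses $s$ patients has $\hat\Delta(\mu)\le\mathrm{LP}-sb$, because it can be completed in the full market.

Bregman's theorem states that a square $0$–$1$ matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. Since $(r!)^{1/r}$ is increasing, at most $\binom Ms^2(k!)^{M/k}$ matchings miss exactly $s$ patients. Finally, $\sum_s\binom Ms^2\rho^s\le(1+\sqrt\rho)^{2M}$. Taking logarithms proves (i).

**Part (ii).** For $j\in S_t$, define the $\mathcal F_j$-measurable quantity
$$q_{tj}=\frac{\omega_{tj}}{1+\omega_{tj}+\omega_t(S_t\cap B_t^j)},\tag{8}$$
and set $q_{tj}=0$ for $j\notin S_t$. By Lemma 1, $p_{tj}=q_{tj}$ while $j$ is available. By Lemma 2, the contribution of $j$ to $\mathcal H$ is
$$\mathbb E\sum_tq_{tj}\log\frac1{q_{tj}}\prod_{s<t}(1-q_{sj}).$$

Patients with $j\in S_t$ and $S_t\cap B_t^j=\emptyset$ have $\log(1/q_{tj})\le\rho$, so together they contribute at most $\rho$. Removing them from the products only increases the other terms. Let $n_j$ count the other patients offered $j$. Their terms sum to at most $y(n_j)$, where $y(0)=0$ and
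$$y(n)=\max_q\{q\log(1/q)+(1-q)y(n-1)\}=y(n-1)+e^{-1-y(n-1)}.$$

Put $z_n=e^{1+y(n)}$. Then $z_0=e$ and $z_n=z_{n-1}e^{1/z_{n-1}}$, so $z_n\ge n+e$. The function $y$ is concave, with increment $1/z_k\le1/k$ at $k$. Every patient counted by some $n_j$ is active, so (6) gives $\sum_j\mathbb En_j\le kM(1+\rho)$. Hence $\mathcal H\le M(y(k)+2\rho)$.

The exponential series gives $ze^{1/z}\le z+1+\frac1{2(z-1/3)}$ for $z\ge1$. Thus $z_n\le z_{n-1}+1+\frac1{2(n+1)}$, and
$$z_k\le e+k+\tfrac12\log(k+1).$$
By Stirling's bound, $e(k!)^{1/k}\ge k+\frac12\log(2\pi k)\ge z_k-e$. It follows that $y(k)\le\log(k!)/k+e/k$. Substituting in (7) proves (ii). ∎

### C.2 Proof of Theorem 4

Fix $\kappa\in(0,1)$ and $0<\eta\le1/(4c)$, and assume $k\ge1/\kappa$. Let $\ell(u)=\log\max(u,\kappa)$. This function is nondecreasing and $(1/\kappa)$-Lipschitz. On $[0,1]$ it satisfies $-1/\kappa\le\ell\le0$ and $\log k+\ell\ge0$.

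Call an active patient *concentrated* if $p_{tj}>\eta$ for some provider $j$, and *diffuse* otherwise. Let $Y$ be the expected number of concentrated patients. Put $u_{tj}=\Pr(j\in B_t\mid\mathcal F_j)$.

**Step 1: Charging entropy to matches.** For a diffuse patient and $j\in T_t$, the inequality $\log y\le y-1$ gives
$$p_{tj}\log\frac1{p_{tj}}\le p_{tj}\big(\log k+\ell(u_{tj})\big)+\frac1{ku_{tj}}-p_{tj}.$$
Such a patient has $|T_t|\ge1/(2\eta)>c$, so $S_t\cap B_t^j\ne\emptyset$ by Lemma 1. The last event is $\mathcal F_j$-measurable and implies that $t$ is active. Therefore
$$\mathbb E\Big[\frac{\mathbf 1\{t\text{ diffuse},\ j\in T_t\}}{u_{tj}}\Big]\le\Pr(t\text{ active}).$$
By (6), the terms $1/(ku_{tj})-p_{tj}$ have expected total at most $\rho C+Y$.

For a concentrated patient, separate her most likely provider and apply Jensen's inequality to the rest. This gives
$$\sum_{j\ge1}p_{tj}\log\frac1{p_{tj}}\le(1-p_{t0}-\eta)\log k+1.$$
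Combining the two cases and applying Lemma 2,
$$\mathcal H\le\mathbb E\sum_{t\text{ takes }j}\big(\log k+\ell(u_{tj})\big)+\rho C-\Big(\eta\log k-2-\frac1\kappa\Big)Y.\tag{9}$$

**Step 2: Bookings are nearly Poisson.** With $q_{tj}$ as in (8), let $\bar q_{tj}=\min(q_{tj},2\eta)$. Fix $j$, condition on $\mathcal F_j$, and put $\Lambda_t=\sum_{s\le t}\bar q_{sj}$.

Until $j$ fills, couple the indicator that $t$ takes $j$, one step at a time, with the number of points of a unit-rate Poisson process in $(\Lambda_{t-1},\Lambda_t]$. The distributions $\mathrm{Bernoulli}(q)$ and $\mathrm{Poisson}(q)$ are within total variation distance $q^2$ (Le Cam 1960). By Lemma 2, the conditional probability $\beta_j$ of any disagreement satisfies
$$\mathbb E\beta_j\le\mathbb E\sum_{t:\,j\in T_t}\big(|p_{tj}-\bar q_{tj}|+\bar q_{tj}^2\big).$$

We sum these terms patient by patient. For $j\in T_t$, Lemma 1 gives
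$$q_{tj}=\frac{p_{tj}}{1-\sum_{l\in D}p_{tl}}$$
for a set $D$ of at most $c-1$ providers, depending on $j$.

- If $t$ is diffuse, then $p_{tj}\le q_{tj}=\bar q_{tj}\le(1+2c\eta)p_{tj}$. Her terms total at most $5c\eta$.
- If $t$ is concentrated, her $c-1$ most likely providers contribute at most $2c\eta\le1$ to $\sum_{j\in T_t}\bar q_{tj}$. By the last display, the others contribute at most $1$. Her terms total at most $4$.

Together with (6), this yields
$$\sum_j\mathbb E\beta_j\le10c\eta C+4Y.\tag{10}$$

**Step 3: Evaluating one provider.** Write $Q=Q_{c_j}$, and let $\Gamma_1<\Gamma_2<\cdots$ be the Poisson points. The coupling gives $u_{tj}\le Q(\Lambda_{t-1})+\beta_j$. If there is no disagreement and $t$ makes the $r$-th booking of $j$, then $\Gamma_r\in(\Lambda_{t-1},\Lambda_t]$. Since $Q$ is $1$-Lipschitz,
$$\ell(u_{tj})\le\ell(Q(\Gamma_r))+(2\eta+\beta_j)/\kappa.$$

The terms $\log k+\ell(Q(\Gamma_r))$ are nonnegative, so we may add them for unfilled slots. If there is a disagreement, replacing each $\ell(u_{tj})$ by $\ell(Q(\Gamma_r))$ changes the sum by at most $c/\kappa$. The densities of $\Gamma_1,\dots,\Gamma_{c_j}$ sum to $Q$. Hence provider $j$ contributes at most
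$$c_j\log k+\int_0^\infty Q\,\ell(Q)\,dx+\frac{2\eta c_j+2c\,\mathbb E\beta_j}{\kappa}$$
to the expectation in (9). By (10),
$$\mathcal H\le\sum_j\Big(c_j\log k+\int_0^\infty Q_{c_j}\ell(Q_{c_j})\,dx\Big)+\rho C+\frac{22c^2\eta}{\kappa}C-\Big(\eta\log k-2-\frac{1+8c}{\kappa}\Big)Y.$$

Let $\alpha>0$. By monotone convergence, choose $\kappa$ so that each integral is at most $-R_{c_j}+\alpha$. Then choose $\eta$ so that $22c^2\eta/\kappa\le\alpha$. For all $k$ above a threshold depending only on $\alpha$ and $c$, the last bracket is nonnegative. In that case
$$\mathcal H\le\sum_j(c_j\log k-R_{c_j})+(\rho+2\alpha)C,$$
and (7) completes the proof. ∎

### C.3 Proof of Proposition 1

Since $N\ge C$ and all estimates are positive, the Offer-One assignment fills every slot. By (5), an invited patient who sees $A$ providers earns at least her assigned estimate plus $\tau\log A-\zeta$. In (ii), $\zeta=0$.

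In (i), the $s$-th respondent in a pod sees at least $k-s+1$ providers. Summing proves the claim.

In (ii), each booking goes to a uniformly random open provider of the pod. Exits only delay this sequence of bookings. The $s$-th respondent therefore sees at least as many providers as are open just before the $s$-th booking of the full sequence.

Generate that sequence with independent unit-rate Poisson clocks, one per provider, where a provider of capacity $c$ closes after $c$ rings. A given provider is booked at time $x$ at expected rate $Q_c(x)$. The number of open providers just before such a booking is $1+\mathrm{Bin}(k-1,Q_c(x))$. Its reciprocal has mean at most $1/(kQ_c(x))$. By Jensen's inequality, the provider's bookings contribute at least
$$\int_0^\infty Q_c(x)\log\big(kQ_c(x)\big)\,dx=c\log k-R_c$$
to the expected sum of $\log A$. Summing over providers proves (ii). ∎
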